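# Privacy ∩ Many Tasks

Claude

*Autonomous unpublished manuscript*

*One private release for exponentially many decision problems with low-dimensional outcomes*

## 1 Preliminaries

Cummings, Gupta, Kimpara and Morgenstern [CGKM18] obtain a private, approximately fair classifier by running the exponential mechanism on one objective, error plus discrimination. They also ask about other norms, other functions of the confusion matrix, and privatizing first and imposing fairness later. Behind these questions is a general one: must each objective pay for privacy separately?

We show that it need not, provided the outcome being predicted has low dimension. Take a finite family $\mathcal T$ of bounded decision tasks whose payoffs are linear in an outcome $w\in\mathbb R^K$, and a finite hypothesis class $\mathcal H$. With high probability, one $\epsilon$-private release solves every task to within an additive

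$$\tilde O\big(K^{5/2}\log(|\mathcal T||\mathcal H|)/\epsilon\big)$$

of the best hypothesis's *total* payoff on $n$ records (Theorem 2). Here $\tilde O$ hides powers of $\log n$ and $\log K$. The earlier methods that we know of lose a power of $|\mathcal T|$ or a power of $n$ (Section 6).

The tasks may have many decisions and may depend arbitrarily on the features. The outcome may be a multi-class label together with a protected attribute that is never seen at decision time. Our decision rules lie outside $\mathcal H$, and our bound is polynomial in $K$. Both are unavoidable (Theorem 1). The algorithm takes exponential time. A polynomial time variant satisfies approximate privacy and loses order $n^{1/3}$ (Theorem 5).

The data universe is a countable set of records $z=(x,w)$. The features $x$ are visible at decision time. The outcome $w\in\mathbb R^K$ is not, and has Euclidean norm $\|w\|\le1$. A database $Z$ has $n\ge2$ records. Throughout, $\epsilon,\alpha,\beta\in(0,1]$.

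**Definition 1** (Differential privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(Z)\in S]\le e^\epsilon\Pr[\mathcal A(Z')\in S]+\delta$ for every event $S$ whenever $Z,Z'$ differ in one record. It is $\epsilon$-private if $\delta=0$.

**Definition 2** (Task). Fix a finite ordered set $C$ of decisions. A task is a map $u(x,c)\in\mathbb R^K$ with $\|u(x,c)-u(x,c')\|\le1$ for all $x,c,c'$. A policy $f$ maps features to decisions, and $\mathcal H$ is a set of policies. The total payoff on a database and the mean payoff on a distribution are

$$U_Z(u,f)=\sum_{i=1}^n\langle u(x_i,f(x_i)),w_i\rangle,\qquad U_D(u,f)=\mathbb E_D\langle u(x,f(x)),w\rangle .$$

**Definition 3** (Menu and regret). A menu assigns a policy $f_u$ to each $u\in\mathcal T$. Its regret on $Z$ is $\max_{u\in\mathcal T,h\in\mathcal H}\,[U_Z(u,h)-U_Z(u,f_u)]$. Its regret on $D$ is defined in the same way from $U_D$.

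We write

$$N=|\mathcal T||\mathcal H|,\qquad T=\lceil K\log_2(2n^2)\rceil\ge3,\qquad L=\ln(2NT/\beta).$$

We use the exponential mechanism [MT07] in the following form. Let $\mu$ be a finite measure on a countable set, chosen without the data. Let $s$ be a bounded score that changes by at most $\Delta$ when one record changes. Sampling $o$ with probability proportional to $\mu(o)e^{\epsilon s(o)/2\Delta}$ is $\epsilon$-private. If $\mu$ is uniform on $m$ items, then with probability at least $1-\beta$ the sampled score is within $(2\Delta/\epsilon)\ln(m/\beta)$ of the best.

## 2 Avoiding the dimension, or staying inside the class, is impossible

We begin with two limits. Both follow from the standard packing argument [HT10].

**Lemma 1.** Fix a record $z_0$. For $I$ in a finite set $\mathcal I$, let $D_I$ draw from a distribution $P_I$ with probability $\rho$ and return $z_0$ otherwise. Suppose that for every $I$, an $\epsilon$-private algorithm given $n$ samples of $D_I$ returns an output that is good for $I$ with probability at least $1/2$. If no output is good for more than $s$ indices, then $n\ge\ln(|\mathcal I|/2s)/(2\rho\epsilon)$.

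**Proof.** Let $Q$ be the output distribution on $n$ copies of $z_0$. A sample from $D_I$ differs from this database in at most $\mathrm{Bin}(n,\rho)$ places. So every event $S$ has probability at most

$$(1+\rho(e^\epsilon-1))^n\,Q(S)\le e^{2\rho\epsilon n}Q(S).$$

Apply this to the set of outputs good for $I$ and sum over $I$, to get $|\mathcal I|/2\le s\,e^{2\rho\epsilon n}$. □

**Theorem 1.** Call an algorithm accurate if, for every $D$, given $n$ independent samples it returns a menu with regret at most $\alpha$ on $D$ with probability at least $1/2$.

(a) Let $r>8$ and $\alpha\le1/(4\sqrt K)$. There are $K$ tasks and $r$ hypotheses for which every accurate $\epsilon$-private algorithm needs $n\ge\sqrt K\ln(r/8)/(8\alpha\epsilon)$.

(b) Let $K=1$, $r\ge\max(2m,5)$ and $\alpha\le1/24$. There are $m$ tasks and $r$ hypotheses for which every accurate $\epsilon$-private algorithm whose policies are mixtures of hypotheses needs $n\ge m\ln(r/4)/(48\alpha\epsilon)$.

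**Proof.** In both parts $C=\{\pm1\}$, the features contain a string $\xi\in\{\pm1\}^r$, hypothesis $i$ outputs $\xi_i$, and $z_0$ has $w=0$.

(a) Let $u_k(x,c)=c\,e_k/2$ for $k\le K$. For $I\in[r]^K$, let $P_I$ draw $x=\xi$ uniformly and set $w=(\xi_{I_1},\dots,\xi_{I_K})/\sqrt K$. Take $\rho=4\alpha\sqrt K$.

A policy $f$ earns $2\alpha\,\mathbb E[f(\xi)\xi_{I_k}]$ on task $k$, and hypothesis $I_k$ earns $2\alpha$. So regret at most $\alpha$ requires $\mathbb E[f(\xi)\xi_{I_k}]\ge1/2$. By Parseval's identity, a given $f$ satisfies this for at most four values of $I_k$. Apply Lemma 1 with $s=4^K$.

(b) Let $x=(\xi,t)$ with $t\in\{0,1\}^m$, and let $u_k(x,c)=t_kc/2$. Let $I$ range over $m$-tuples of distinct indices, of which there are at least $(r/2)^m$. Under $P_I$, draw $w\in\{\pm1\}$ and $t$ uniformly. Set $\xi_{I_k}=w$ whenever $t_k=1$, and draw the other coordinates uniformly. Take $\rho=24\alpha$.

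On task $k$, hypothesis $I_k$ earns $6\alpha$ and every other hypothesis earns at most $3\alpha$. A mixture with regret at most $\alpha$ therefore puts weight at least $2/3$ on $I_k$. Apply Lemma 1 with $s=1$. □

Part (b) covers every method that chooses among hypotheses or their mixtures, including the method of [CGKM18]. The next section replaces its factor $m$ by $\log m$.

## 3 Many tasks with differential privacy

**Theorem 2** (Main theorem). Let $\mathcal T$ be a finite family of tasks with outcomes in the unit ball of $\mathbb R^K$, and let $\mathcal H$ be finite. There is an $\epsilon$-private algorithm that, on every database $Z$, with probability at least $1-\beta$ returns a menu of deterministic policies whose regret on $Z$ is at most

$$5\,T^{5/2}L/\epsilon .$$

With a binary label and two decisions, each task sets a threshold on one number, the probability of a positive label. One can then try to bisect the thresholds. Vector outcomes have no such order.

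Instead, at each $x$ we guess a *direction* for the outcome, and every task discards the decisions that trail clearly along that direction. If a hypothesis gained much from discarded decisions, a small step would improve the guess. So discarding is safe when the guess is a local optimum. The surviving decisions are close along the guessed direction, so we stretch that direction and guess again. A determinant bound ends the process after $T$ rounds.

### 3.1 Finding a local optimum privately

Private local search would normally pay for each of its steps. We avoid this by sampling the whole sequence of steps at once.

**Lemma 2.** Fix a set of states, a starting state, and $N$ maps from states to states, called moves, all independent of $Z$. Let $\Phi(b)=\sum_i\phi(b,z_i)$ with $|\phi|\le1$. There is an $\epsilon_0$-private algorithm that returns a finite word of moves with the following property. With probability at least $1-\beta_0$, no move applied to the state reached by the word increases $\Phi$ by more than

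$$E=(4/\epsilon_0)\ln(2N/\beta_0).$$

**Proof.** Let $b_\sigma$ be the state reached by the word $\sigma$. Sample from

$$\pi(\sigma)\propto(2N)^{-|\sigma|}\exp(\epsilon_0\Phi(b_\sigma)/4).$$

The base measure has total mass 2, and $\Phi$ changes by at most 2 when a record changes. So this is an $\epsilon_0$-private exponential mechanism.

Call $\sigma$ bad if some move increases $\Phi(b_\sigma)$ by more than $E$, and let $\sigma^+$ be $\sigma$ followed by the first such move. Then

$$\pi(\sigma^+)\ge\frac{e^{\epsilon_0E/4}}{2N}\,\pi(\sigma)=\frac{\pi(\sigma)}{\beta_0}.$$

The map $\sigma\mapsto\sigma^+$ is injective, because deleting the last letter recovers $\sigma$. Hence the bad words have total probability at most $\beta_0$. □

Rejection sampling from the base measure implements this algorithm in expected time exponential in $n$.

### 3.2 The algorithm

Put $\kappa=T^{-1/2}$. After round $t$ we have three kinds of objects at every possible feature value $x$:

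- a positive definite $K\times K$ matrix $M_t(x)$;
- for each task $u$, a set $S_t^u(x)\subseteq C$ of *survivors*;
- for each pair $(u,h)$, a survivor $h_t^u(x)$, the *challenger*.

Initially $M_0=I$, $S_0^u=C$ and $h_0^u=h$. These objects are determined by the outputs of the rounds so far and have no other dependence on $Z$. Below we suppress $x$, writing $u(c)$ for $u(x,c)$.

In round $t$, let $M=M_{t-1}$. Let $V$ be the span of the eigenvectors of $M$ with eigenvalue less than $n^2$, and let $P$ be the orthogonal projection onto $V$. Note that $P$ commutes with $M$.

A *field* is a function $b$ with $b(x)\in V(x)$ and $\|b(x)\|\le1$ for every $x$. Each field defines a **trial update**, pointwise in $x$:

1. Let $\hat b=b/\|b\|$. If $b=0$, let $\hat b$ be a unit vector of $V$ chosen by a fixed rule, or $0$ if $V=\{0\}$. Set $v=M^{1/2}\hat b$. The new matrix is $M+vv^\top$.
2. For each $u$, the *leader* $c^u$ is the first maximizer of $\langle v,u(c)\rangle$ over $S_{t-1}^u$. The new survivors are the $c\in S^u_{t-1}$ with $\langle v,u(c)\rangle\ge\langle v,u(c^u)\rangle-\kappa$.
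3. For each $(u,h)$, the new challenger $h'$ is $h_{t-1}^u$ if that decision survives, and is $c^u$ otherwise. Write $\lambda_b^{u,h}=u(h_{t-1}^u)-u(h')$.

There is one move for each pair $(u,h)$, and one potential:

$$b\ \longmapsto\ b+\kappa\,PM^{1/2}\lambda_b^{u,h},\qquad\qquad \Phi(b)=\sum_{i=1}^n\big\langle b(x_i),\,M(x_i)^{-1/2}w_i\big\rangle .$$

Lemma 4 below shows that moves take fields to fields. Since $M\succeq I$, each term of $\Phi$ lies in $[-1,1]$.

**Algorithm $\mathcal A^\epsilon$.** For $t=1,\dots,T$, run Lemma 2 from the zero field with $\epsilon_0=\epsilon/T$ and $\beta_0=\beta/T$. Make the trial update of the resulting field permanent. Release the $T$ words. The policy $f_u(x)$ is the first element of $S_T^u(x)$.

Anyone can compute $f_u(x)$ at a new $x$ by replaying the words. Given the release, $f_u(x)$ depends on $u$ only through $u(x,\cdot)$.

### 3.3 Analysis

**Lemma 3.** Whatever fields are chosen, the following hold at every $x$.

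(a) If $c,c'\in S_t^u$ and $\lambda=u(c)-u(c')$, then $\lambda^\top M_t\lambda\le1+t\kappa^2\le2$.

(b) $M_T\succeq n^2I$.

**Proof.** (a) The case $t=0$ is Definition 2. Two survivors of round $t$ satisfy $|\langle v,\lambda\rangle|\le\kappa$. Since $\lambda^\top M_t\lambda=\lambda^\top M_{t-1}\lambda+\langle v,\lambda\rangle^2$, the claim follows by induction.

(b) We have $M_t=M^{1/2}(I+\hat b\hat b^\top)M^{1/2}$ with $\hat b\in V$. The update therefore preserves the decomposition $V\oplus V^\perp$ and leaves $M$ unchanged on $V^\perp$. On $V$ we have $M_t\preceq2M\prec2n^2I$. By induction, all eigenvalues stay below $2n^2$.

If $V\ne\{0\}$, the update doubles the determinant. If $V=\{0\}$, then $M\succeq n^2I$ and the matrix never changes again. So if (b) failed, all $T$ rounds would double the determinant, giving $2^T=\det M_T<(2n^2)^K$. This contradicts the choice of $T$. □

**Lemma 4.** Let $b$ be a field in round $t$, and let $b'$ be its image under the move $(u,h)$. Then $b'$ is a field. The challenger $h'$ in the trial update of $b$ satisfies

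$$U_Z(u,h_{t-1}^u)-U_Z(u,h')\le\sqrt T\,\big(\Phi(b')-\Phi(b)\big)+\sqrt2 .$$

**Proof.** Write $\lambda=\lambda_b^{u,h}$ and $d=PM^{1/2}\lambda\in V$. The vector $\lambda$ is a difference between two survivors of round $t-1$. So Lemma 3(a) gives $\|d\|^2\le\lambda^\top M\lambda\le2$.

At points where the challenger survives, $\lambda=0$ and $b'=b$. At the other points, $\langle\hat b,d\rangle=\langle v,\lambda\rangle<-\kappa$. Writing $b=r\hat b$ with $r\in[0,1]$, we get

$$\|b'\|^2=\|r\hat b+\kappa d\|^2\le r^2-2\kappa^2r+2\kappa^2 .$$

The right side is convex in $r$. It equals $2\kappa^2\le1$ at $r=0$ and equals $1$ at $r=1$. Hence $b'$ is a field.

Because $P$ commutes with $M$,

$$\Phi(b')-\Phi(b)=\kappa\sum_i\langle P(x_i)\lambda(x_i),w_i\rangle .$$

The eigenvalues of $M$ on $V^\perp$ are at least $n^2$, so $\|(I-P)\lambda\|\le\sqrt2/n$. Therefore

$$U_Z(u,h_{t-1}^u)-U_Z(u,h')=\sum_i\langle\lambda(x_i),w_i\rangle\le\frac{\Phi(b')-\Phi(b)}{\kappa}+\sqrt2 .\qquad\square$$

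**Proof of Theorem 2.** Given the earlier words, the fields and moves of a round do not depend on $Z$. Each round is thus $(\epsilon/T)$-private, and composition gives $\epsilon$-privacy.

With probability at least $1-\beta$, every round returns a field that no move improves by more than $E=4TL/\epsilon$. Fix $(u,h)$. By Lemma 4, for each $t$,

$$U_Z(u,h_{t-1}^u)-U_Z(u,h_t^u)\le\sqrt TE+\sqrt2 .$$

Both $h_T^u(x)$ and $f_u(x)$ lie in $S_T^u(x)$. By Lemma 3, their payoff vectors are within $\sqrt2/n$ of each other. So $U_Z(u,h_T^u)-U_Z(u,f_u)\le\sqrt2$.

Adding these inequalities and using $h_0^u=h$ gives

$$U_Z(u,h)-U_Z(u,f_u)\le T^{3/2}E+\sqrt2\,(T+1).\tag{1}$$

This is at most $5T^{5/2}L/\epsilon$. □

### 3.4 From the sample to the population

Define $\mathrm{osc}_D(u)=\mathbb E_D\max_{c,c'}|\langle u(x,c)-u(x,c'),w\rangle|$, which is at most 1.

**Theorem 3.** Run $\mathcal A^\epsilon$ on $n$ independent samples from $D$. With probability at least $1-2\beta$, for all $u\in\mathcal T$ and $h\in\mathcal H$,

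$$U_D(u,h)-U_D(u,f_u)\le5\epsilon\,\mathrm{osc}_D(u)+\frac{6T^{5/2}L}{\epsilon n}.$$

**Proof.** Apply Lemma 5 of the Appendix to the $N$ functions $q(x,w)=\langle u(x,h(x))-u(x,f_u(x)),w\rangle$. Bound their sample means by Theorem 2. □

Running the algorithm with privacy parameter $\min(\epsilon,\alpha/10)$ therefore gives regret at most $\alpha$ on $D$ from

$$n=\tilde O\Big(K^{5/2}\ln\frac{|\mathcal T||\mathcal H|}{\beta}\cdot\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\Big)$$

samples. Suppose $K$ and $\beta$ are fixed and $\ln|\mathcal T|=O(\ln|\mathcal H|)$. Then, up to powers of $\log n$, this matches the worst-case cost of a single task. The term in $1/(\alpha\epsilon)$ is needed by Theorem 1(a), and the term in $1/\alpha^2$ is the classical cost of agnostic learning.

## 4 Fair correction by linear programming

Now let each person have a label $y$ and a protected attribute $a$. Number the possible pairs $(y,a)$ as *cells* $j=1,\dots,K$, and put $w=e_j$. Neither $y$ nor $a$ has to be binary, and the features need not reveal $a$.

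Let $\mathcal G$ be a finite family of possibly overlapping groups $g(x)\in\{0,1\}$ that includes the whole population. Let $\Theta=\{0,1/n,\dots,1\}^{K\times C}$. We use the tasks

$$u_{g,\theta}(x,c)=g(x)\,(\theta_{jc})_{j\le K}\big/\sqrt K,\qquad g\in\mathcal G,\ \theta\in\Theta,$$

so that $N\le|\mathcal G||\mathcal H|(n+1)^{K|C|}$.

Write $f_\theta$ for the policy of the whole-population task. At any $x$ with $g(x)=1$, the task $u_{g,\theta}$ coincides with that task. Its policy therefore also equals $f_\theta(x)$ there, so one policy serves every group.

**Corollary 1.** With probability at least $1-\beta$, the following holds for every payoff table in $[0,1]^{K\times C}$. Round the table down to $\theta\in\Theta$. On every group in $\mathcal G$ simultaneously, the total payoff of $f_\theta$ on $Z$ is at least that of the group's best hypothesis minus $5\sqrt K\,T^{5/2}L/\epsilon+1$.

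**Proof.** Multiply the bound of Theorem 2 by $\sqrt K$. Rounding changes a payoff difference by at most $1/n$ per record. □

Fairness constraints are not themselves tasks. We reach them by showing that the menu nearly reproduces every confusion table that $\mathcal H$ can produce.

**Definition 4** (Confusion table). For a policy or mixture of policies $f$, let

$$\gamma^g_{jc}(f)=\Pr_D[f(x)=c\mid\text{cell }j,\ g(x)=1].$$

The distance $\mathrm{dist}(\gamma,\gamma')$ is the largest total variation distance between corresponding rows. A group is *$p$-represented* if $p_j:=\Pr_D[\text{cell }j,\ g(x)=1]\ge p$ for every $j$.

**Theorem 4.** Let $\epsilon_0=\min(\epsilon,\alpha/10)$. Run $\mathcal A^{\epsilon_0}$ with these tasks on $n\ge14\sqrt K\,T^{5/2}L/(p\alpha\epsilon_0)$ independent samples. With probability at least $1-2\beta$, for every $p$-represented $g\in\mathcal G$ and every mixture $h$ of hypotheses, some mixture $f$ of the policies $f_\theta$ satisfies

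$$\mathrm{dist}\big(\gamma^g(f),\gamma^g(h)\big)\le\alpha .$$

The required sample size is $\tilde O\big(K^3(\ln(|\mathcal G||\mathcal H|/\beta)+K|C|)\,(\alpha^{-2}+(\alpha\epsilon)^{-1})/p\big)$.

**Proof.** Condition on the event of Theorem 3. Let $\Xi$ be the convex compact set of nonnegative tables $\xi$ with $\sum_j\max_c\xi_{jc}\le1$. Then $\mathrm{dist}(\gamma,\gamma')=\max_{\xi\in\Xi}\langle\xi,\gamma-\gamma'\rangle$. By the minimax theorem, it suffices to find for each $\xi\in\Xi$ one $\theta$ with $\langle\xi,\gamma^g(h)-\gamma^g(f_\theta)\rangle\le\alpha$.

Put $\theta^*_{jc}=p\,\xi_{jc}/p_j\in[0,1]$, and round it down to $\theta\in\Theta$. Every policy $f$ satisfies $\mathbb E[g(x)\theta^*_{j,f(x)}]=p\langle\xi,\gamma^g(f)\rangle$. Also

$$\sqrt K\,\mathrm{osc}_D(u_{g,\theta})\le\sum_jp_j\max_c\theta_{jc}\le p .$$

Average Theorem 3 over the mixture $h$, multiply by $\sqrt K$, and add the rounding error. This gives

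$$p\,\langle\xi,\gamma^g(h)-\gamma^g(f_\theta)\rangle\le5\epsilon_0p+\frac{6\sqrt K\,T^{5/2}L}{\epsilon_0n}+\frac1n\le p\alpha .\qquad\square$$

**Corollary 2.** Condition on the event of Theorem 4 and fix a $p$-represented group. Suppose an analyst has estimates $\tilde\gamma(f_\theta)$ within distance $\alpha$ of the true tables. After the release, the analyst may choose any functions $\Psi_0,\dots,\Psi_k$ of the table that are 1-Lipschitz for $\mathrm{dist}$. Suppose some mixture of hypotheses satisfies $\Psi_i\le0$ for all $i\ge1$, and let $\mathrm{OPT}$ be the least value of $\Psi_0$ among such mixtures.

Let $\hat f$ minimize $\Psi_0(\tilde\gamma(f))$ over mixtures $f$ of the $f_\theta$, subject to $\Psi_i(\tilde\gamma(f))\le2\alpha$ for $i\ge1$. Then the true table of $\hat f$ has $\Psi_0\le\mathrm{OPT}+3\alpha$, and $\Psi_i\le3\alpha$ for $i\ge1$.

**Proof.** By Theorem 4, some mixture of the $f_\theta$ has an estimated table within $2\alpha$ of the optimal table. That mixture is feasible and has estimated objective at most $\mathrm{OPT}+2\alpha$. Passing from the estimated table of $\hat f$ to its true table adds at most $\alpha$ to each function. □

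Half the equalized odds gap is such a function. So are the error rate and half the demographic parity gap, once the cell frequencies are given. For these criteria the program is linear.

## 5 A polynomial time algorithm with weaker regret

Only Lemma 2 is slow. Replacing it by greedy search gives the next result. We count real arithmetic, $K\times K$ eigendecompositions, and evaluations of $u$ and $h$ as single steps.

**Theorem 5.** Let $0<\delta\le1/2$ and $L'=\ln(2n^2NT/\beta)$. There is an $(\epsilon,\delta)$-private algorithm, running in time polynomial in $n$, $N$, $K$ and $|C|$, whose menu with probability at least $1-\beta$ has regret on $Z$ at most

$$O\Big(T^{11/6}\,n^{1/3}\,(L'/\epsilon)^{2/3}\ln^{1/3}(1/\delta)\Big).$$

**Proof.** Put $B=L'\sqrt{T\ln(1/\delta)}/\epsilon\ge1$. Regret never exceeds $n$, so we may assume $B\le n$. Let

$$J=\lceil(n/B)^{2/3}\rceil\le n,\qquad\epsilon_0=\epsilon\big/\sqrt{8T(J+1)\ln(1/\delta)} .$$

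In each round start from $b_0=0$. For $j=1,\dots,J$, obtain $b_j$ from $b_{j-1}$ by choosing a move with the $\epsilon_0$-private exponential mechanism, scored by the resulting value of $\Phi$.

Let $G_j$ be the largest increase in $\Phi$ that a move can give at $b_{j-1}$. It changes by at most 4 when a record changes. Choose $j^*$ by one more $\epsilon_0$-private exponential mechanism with score $-G_j$, and use the field $b_{j^*-1}$.

There are $T(J+1)$ selections in all. Advanced composition [DR14, Theorem 3.20] says that $k$ adaptive $\epsilon_0$-private steps are $(\epsilon',\delta)$-private with $\epsilon'=\epsilon_0\sqrt{2k\ln(1/\delta)}+k\epsilon_0(e^{\epsilon_0}-1)$. Here $\epsilon'\le\epsilon$.

With probability at least $1-\beta$, in every round each step gains at least $G_j-4L'/\epsilon_0$, and $G_{j^*}\le\min_jG_j+8L'/\epsilon_0$. The gains of a round sum to $\Phi(b_J)\le n$. Hence

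$$G_{j^*}\le n/J+12L'/\epsilon_0=O(n^{1/3}B^{2/3}).$$

Substituting this for $E$ in (1) gives the regret bound. The algorithm stores its matrices, survivors and challengers only at the $n$ sample points, which gives the running time. □

For fixed $K$ and $|C|$, the tasks of Section 4 are polynomially many. The proof of Theorem 4, applied to the empirical distribution, turns regret $R$ into distance $(\sqrt KR+1)/(pn)$ between empirical tables. This is of order $n^{-2/3}$, up to logarithms.

## 6 Earlier work

### 6.1 Brief summary

*Many private problems on one database.* Solving each task separately and composing loses a factor $|\mathcal T|$ under pure privacy, or about $\sqrt{|\mathcal T|}$ under approximate privacy. Bun, Nissim and Stemmer [BNS16] show that polynomial growth is needed to learn many different labels, and Theorem 1(a) is in that spirit. Theorem 2 shows that, for improper learning, the polynomial cost can be confined to the dimension of the outcome.

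Alternatively, one can release the values of all the objectives, by SmallDB [BLR13] or private multiplicative weights. Ullman [U15] extends the latter to many convex minimization problems. Fitzsimons [F26] recently obtained the optimal pure-privacy rate for releasing values. In our normalization, it gives regret of order $\sqrt{n\log(\text{universe size})\log N/\epsilon}$. Theorem 2 has only logarithms of $n$ and does not involve the universe.

*Private fair learning.* The learners of [CGKM18] and of Jagielski et al. [J+19] treat one criterion fixed in advance. For equalized odds without the attribute at decision time, the in-sample bounds of [J+19] decay as $n^{-1/2}$. Zhang, Hsu and Balakrishnan [ZHB26] privatize the local search of Tosh and Hsu [TH22] for one loss and many groups, and obtain population rate $n^{-2/5}$. Our greedy search in Section 5 balances steps against composition as they do.

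*Training once.* Omnipredictors [G+22] serve many losses without privacy. They can also serve constraints [H+23, GH+23], and their sample complexity for binary labels is now well understood [OKK25, NR26]. An omnipredictor is a probability forecast to which each user best-responds. Our release is not a forecast, and we claim only the menu guarantee.

### 6.2 Sources of the techniques

Alternating perceptron steps with a stretch of the space comes from Dunagan and Vempala's algorithm for linear programming [DV04]. Kaplan et al. [K+25] privatize that algorithm for a single program. Settling the comparisons that have large margin and rescaling the rest appears in point location [HKLM20]. Here the rescaling runs separately at every $x$, and all the copies are driven by one private local optimum. The challengers extend the argument from two decisions to many. Reducing fairness constraints to linear payoffs follows Agarwal et al. [A+18].

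## 7 Privatizing the tables first

Corollary 2 needs estimates of the tables. An analyst could get them from a validation sample. The curator can also publish them once, after which no analyst needs any data.

We use SmallDB [BLR13; DR14, Theorem 4.5]. For counting queries $Q$ on a finite universe $\mathcal U$, it $\epsilon$-privately outputs a synthetic database. Given $O((\ln|\mathcal U|\ln|Q|+\ln(1/\beta))/(\eta^3\epsilon))$ records, it answers every query within $\eta$ with probability at least $1-\beta$.

**Theorem 6.** In the setting of Section 4, let the whole population be the only group, and suppose it is $p$-represented. From

$$O\Big(\frac{K^4|C|^2\ln^3n+\ln(1/\beta)}{p^3\alpha^3\epsilon}\Big)$$

fresh samples, one can publish estimates of all the tables $\gamma(f_\theta)$ that are within distance $\alpha$ with probability at least $1-2\beta$. The menu and the estimates together are $\epsilon$-private.

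**Proof.** Replace each fresh record by its cell and its pattern of decisions $(f_\theta(x))_{\theta\in\Theta}$.

The tasks do not depend on $x$. So the pattern is determined by which of $q=|\Theta||C|^2$ fixed inequalities $\langle v,u(c')-u(c)\rangle>\kappa$ hold in each round. As $v$ ranges over $\mathbb R^K$, these inequalities have at most $(q+1)^K$ truth assignments. The new universe thus has size at most $K(q+1)^{KT}$, and $\ln|\mathcal U|=O(K^3|C|\ln^2n)$.

Use the queries "the cell is $j$ and $f_\theta(x)\in C'$", for all $j$, $\theta$ and $C'\subseteq C$. Then $\ln|Q|=O(K|C|\ln n)$. By SmallDB and Hoeffding's inequality, with probability at least $1-2\beta$ the synthetic database estimates every population probability within $\eta=p\alpha/3$. Each conditional probability is then within $2\eta/(p-\eta)\le\alpha$.

The two stages use disjoint records, so the combined release is $\epsilon$-private. □

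This extra term depends on $p$ and $\alpha$ more steeply than Theorem 4 does. However, it does not involve the feature space, and it involves $\mathcal H$ only through $\ln n$.

Two questions remain open. The correct power of $K$ in Theorem 3 lies between $1/2$ and $5/2$, and we have not determined it. We also do not know whether polynomial time can achieve the regret of Theorem 2.

## 8 Appendix

The following is a relative-error form of the fact that privacy implies generalization [D+15]. The bound on the conditional density in its proof appears in [M+10].

**Lemma 5.** Let an $\epsilon$-private algorithm with countably many outputs run on $n$ independent samples from $D$. Suppose its output determines $N$ functions $q$ from records to $[-1,1]$. With probability at least $1-\beta$, all of them satisfy

$$\mathbb E_Dq\le\frac1n\sum_iq(z_i)+5\epsilon\,\mathbb E_D|q|+\frac{\ln(N/\beta)}{\epsilon n}.$$

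**Proof.** Condition on the output $o$, which fixes the functions. By Bayes' rule, the law of $z_i$ given $o$ and $z_{<i}$ has density $\Pr[o\mid z_{\le i}]/\Pr[o\mid z_{<i}]$ with respect to $D$. By privacy, this density lies in $[e^{-\epsilon},e^\epsilon]$.

Under this law, the mean of $q$ is at least $\mathbb E_Dq-2\epsilon\,\mathbb E_D|q|$, and the mean of $q^2$ is at most $3\,\mathbb E_D|q|$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$\mathbb E\big[e^{-\epsilon q(z_i)}\mid o,z_{<i}\big]\le\exp\big(-\epsilon\,\mathbb E_Dq+5\epsilon^2\,\mathbb E_D|q|\big).$$

Iterate over $i$, apply Markov's inequality, and take a union bound over the $N$ functions. □
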